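\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Pone}{\ensuremath{\mathcal{P}_1}}
\newcommand{\Ptwo}{\ensuremath{\mathcal{P}_2}}
\newcommand{\MPi}{\underline{\mathsf{MP}}}
\newcommand{\MPs}{\overline{\mathsf{MP}}}
\newcommand{\EMPi}{\mathsf{E}\cap\MPi}
\newcommand{\EMPs}{\mathsf{E}\cap\MPs}

\title{Energy mean-payoff games: a short proof by pricing energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an energy mean-payoff game, the protagonist must keep one sum of weights
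bounded from below while achieving a nonnegative, or a positive, long-run
average of a second weight. Bruy\`ere, Hautem, Randour and Raskin proved that
deciding whether some initial credit lets the protagonist win is in co-NP, and
they constructed winning strategies for both players. We give a short proof of
their theorem in which the only imported result on games is the classical
solution of one-dimensional mean-payoff games. The two weights are merged by
putting a price on energy, and the protagonist lets this price fall linearly as
the stored energy grows. The proof also gives a pseudo-polynomial algorithm for
the non-strict threshold, and pseudo-polynomial memory for the strict one.
\end{abstract}

\section{Introduction}

Games on weighted graphs model a controller, the protagonist \Pone, that has to
meet quantitative requirements against an environment, the antagonist \Ptwo. An
\emph{energy} objective asks that a resource never run out~\cite{CAHS03}. A
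\emph{mean-payoff} objective asks for a good average reward~\cite{EM79}. With
one such objective alone, neither player needs memory and the game can be
solved in pseudo-polynomial time~\cite{BCDGR11,EM79,ZP96}.

\emph{Energy mean-payoff games} impose both objectives, on two different
weights. Bruy\`ere, Hautem, Randour and Raskin~\cite{BHRR19} introduced them
and studied whether \Pone{} wins for some initial credit. Their main theorem
puts this problem in co-NP and provides winning strategies for both players. If
the mean-payoff inequality is strict, it gives a pseudo-polynomial algorithm
and exponential-memory strategies for \Pone. If the inequality is non-strict,
\Pone{} may need infinite memory. They also solve the one-player case in
polynomial time.

\paragraph{Main contributions.}
We give a simpler proof of all these statements (Theorems~\ref{thm:two}
and~\ref{thm:one}). Let $w_1$ be the energy weight and $w_2$ the reward. For a
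\emph{price} $\lambda\ge0$, consider the ordinary mean-payoff game with weight
$w_2+\lambda w_1$. Wherever \Ptwo{} wins this game, he also wins the energy
mean-payoff game. Removing such regions one after another produces a memoryless
strategy for \Ptwo, a co-NP certificate and an algorithm. On the remaining
vertices \Pone{} wins at every price. There she plays in rounds, and reads the
price for each round off her stock of energy. One telescoping inequality bounds
her reward. Rounds of constant length settle the strict case, and rounds of
slowly growing length settle the non-strict case.

The argument gives a little more than is stated in~\cite{BHRR19}. The algorithm
is pseudo-polynomial for non-strict inequalities too. The memory bound for
strict inequalities is pseudo-polynomial. If any initial credit suffices, then
the number of vertices times the largest absolute weight does.

\paragraph{Related work.}
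The only earlier proof we know is that of~\cite{BHRR19}. It first characterizes
one-player games by cycles and multicycles, analyses these geometrically, and
detects them with the algorithm of Kosaraju and Sullivan~\cite{KS88}. An
induction on edges then gives memoryless strategies for \Ptwo. For \Pone, the
strict case is reduced to four-dimensional energy games, which are solved by
the theorem of Jurdzi\'nski, Lazi\'c and Schmitz~\cite{JLS15}. The non-strict
case chains infinitely many of the resulting strategies while tracking their
minimal credits. Our proof needs neither the cycle characterizations, nor the
induction on edges, nor any result on multi-dimensional games. The one-player
theorem becomes a corollary.

The closest method is the hyperplane separation technique of Chatterjee and
Velner~\cite{CV17} for conjunctions of mean-payoff objectives. We take from it
the use of finitely many weighted sums, the removal of the regions that \Ptwo{}
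wins, and play in rounds analysed through a square, an idea that goes back to
Blackwell~\cite{Bla56}. Their strategy uses infinite memory and allows the sums
to drift to $-\infty$ sublinearly, so it does not meet an energy objective; see
\cite[Section~4]{JLS15}.

Using the unused capacity of a battery as a multiplier, with a quadratic
potential, is the drift-plus-penalty method as applied by Huang and
Neely~\cite{HN13} to stochastic networks. The same computation underlies online
gradient descent~\cite{Zin03}. Falling back on a safe strategy when energy is
low is familiar from energy Markov decision processes~\cite{BKN16,DM24}. What
we add is the observation that these ideas fit together on a game graph,
because a single memoryless strategy serves all high prices and preserves the
energy. Recent preprints solve one-dimensional mean-payoff games in polynomial
time (see~\cite{Com26}); we do not rely on them.

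\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} contains the definitions and two examples.
Section~\ref{sec:two} proves the main theorem, and Section~\ref{sec:one}
derives the one-player case.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Game structures.}
A \emph{game structure} $G=(V,V_1,V_2,E,w)$ consists of a finite directed graph
$(V,E)$ in which every vertex has a successor, a partition of $V$ into the
vertices $V_1$ of \Pone{} and $V_2$ of \Ptwo, and weights
$w=(w_1,w_2)\colon E\to\Z^2$ written in binary. Throughout the paper,
\[
 n=|V|,\qquad W=\max\bigl(1,\ \max\nolimits_{e,j}|w_j(e)|\bigr),\qquad N=nW .
\]
We write $G[U]$ for the substructure induced by $U\subseteq V$. The numbers
$n,W,N$ always refer to $G$.

A \emph{play} is an infinite path $\rho$, and $\rho[0,k]$ is its prefix with
$k$ edges. A finite path $\pi$ has $|\pi|$ edges, and its weight is the sum of
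their weights. Deleting simple cycles from a path for as long as possible
leaves fewer than $n$ edges. Hence, in any subgraph of $G$ and for any real
weight function $u$,
\begin{equation}\label{eq:dec}
 u(C)\ge0\text{ for all simple cycles }C
 \quad\Longrightarrow\quad
 u(\pi)\ge-n\max_e|u(e)|\text{ for all paths }\pi .
\end{equation}

\paragraph{Strategies.}
A \emph{strategy} of $\mathcal P_i$ chooses a successor after each finite path
that ends in $V_i$. A path is \emph{consistent} with the strategy if it
respects these choices. The strategy has \emph{memory size} $M$ if each choice
depends only on the current vertex and on the state of an $M$-state
deterministic automaton that has read the earlier vertices. It is
\emph{memoryless} if $M=1$. For a memoryless strategy $\sigma$, the graph
$G(\sigma)$ keeps only the chosen edge at each vertex of its owner, and all
edges at the other vertices.

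\paragraph{Objectives.}
A play $\rho$ meets the \emph{energy objective} with initial credit $c_0\in\N$
if its \emph{energy level} $w_1(\rho[0,k])$ is at least $-c_0$ for all $k$. Its
\emph{mean-payoff values} are
\[
 \MPi(\rho)=\liminf_{k\to\infty}\frac{w_2(\rho[0,k])}{k}
 \qquad\text{and}\qquad
 \MPs(\rho)=\limsup_{k\to\infty}\frac{w_2(\rho[0,k])}{k}.
\]

\paragraph{Decision problems.}
Fix ${\sim}\in\{>,\ge\}$, and write $\not\sim$ for its negation. Given $G$ and
a vertex $v_0$, problem $\EMPi^{\sim0}$ asks whether there are a credit $c_0$
and a strategy of \Pone{} such that every consistent play $\rho$ from $v_0$
meets the energy objective and has $\MPi(\rho)\sim0$. Problem $\EMPs^{\sim0}$
is defined in the same way with $\MPs$. This makes four problems.

\paragraph{One-dimensional mean-payoff games.}
We import one result on games.

\begin{theorem}[\cite{EM79,ZP96}]\label{thm:mp}
Let $G$ be a game structure, $u\colon E\to\Q$ and ${\sim}\in\{>,\ge\}$. One can
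compute a partition $V=A\uplus B$ and memoryless strategies $\sigma$ of \Pone{}
and $\tau$ of \Ptwo{} such that
\begin{itemize}
\item no edge of $G(\sigma)$ leaves $A$, and $u(C)\sim0$ for all cycles $C$ of
 $G(\sigma)$ in $A$;
\item no edge of $G(\tau)$ leaves $B$, and $u(C)\not\sim0$ for all cycles $C$
 of $G(\tau)$ in $B$.
\end{itemize}
For integer weights, the time is polynomial in $|V|$ and $\max_e|u(e)|$.
\end{theorem}

This is memoryless determinacy: $\sigma$ and $\tau$ are optimal from every
vertex, and $A$ is the set of vertices of value $\sim0$. Note that
$B=\emptyset$ if and only if \Pone{} has a memoryless strategy $\sigma'$ with
$u(C)\sim0$ for all cycles of $G(\sigma')$. Indeed, playing such a $\sigma'$
against $\tau$ from a vertex of $B$ would close a cycle with both $u(C)\sim0$
and $u(C)\not\sim0$.

We will apply the theorem to the weights
\[
 w^\lambda=w_2+\lambda w_1 ,
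\]
where the number $\lambda\ge0$ is called the \emph{price} of energy.

\paragraph{Introductory examples.}
The two games of Figure~\ref{fig:ex} give the lower bounds on memory. The first
is taken from~\cite{BHRR19}, and the second is a variant of an example given
there. All vertices belong to \Pone, so a finite-memory strategy produces an
ultimately periodic play. If it wins, the period $C$ satisfies $w_1(C)\ge0$ and
$w_2(C)\sim0$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,font=\small,vertex/.style={circle,draw}]
 \node[vertex] (a) at (0,0) {$v_0$};
 \node[vertex] (b) at (3,0) {$v_1$};
 \path[->] (a) edge[loop above] node {$(1,-1)$} (a)
           (b) edge[loop above] node {$(-1,1)$} (b)
           (a) edge[bend left=20] node[above] {$(0,-1)$} (b)
           (b) edge[bend left=20] node[below] {$(0,-1)$} (a);
 \node[vertex] (c) at (7,0) {$v_0$};
 \node[vertex] (d) at (10.5,0) {$v_1$};
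 \path[->] (c) edge[loop above] node {$(-1,1)$} (c)
           (c) edge[bend left=20] node[above] {$(W,1-W)$} (d)
           (d) edge[bend left=20] node[below] {$(0,0)$} (c);
\end{tikzpicture}
\caption{The games of Example~\ref{ex:inf} (left) and Example~\ref{ex:fin}
(right).}
\label{fig:ex}
\end{figure}

\begin{example}\label{ex:inf}
In the left game, no finite-memory strategy wins for $\ge$. The weight
$w_1+w_2$ is zero on the loops and negative on the other edges, so the period
would have to repeat a single loop. But each loop has a negative coordinate.
On the other hand, at every price one of the loops has $w^\lambda\ge0$: the
loop at $v_0$ if $\lambda\ge1$, and the loop at $v_1$ if $\lambda\le1$. We will
see that this is enough to win with infinite memory.
\end{example}

\begin{example}\label{ex:fin}
In the right game, a round trip to $v_1$ followed by $W$ loops has weight
$(0,1)$, so \Pone{} wins for $>$. A winning period with $\alpha$ round trips
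and $\beta$ loops has $\alpha W\ge\beta>\alpha(W-1)$. Thus $\alpha\ge1$, and at
some point the play takes the loop at least $W$ times in a row and then leaves.
No memory state repeats during this stay, since otherwise the play would never
leave. So more than $W$ memory states are needed.
\end{example}

\section{Two-player setting}\label{sec:two}

The following statement contains the main theorem of~\cite{BHRR19}.

\begin{theorem}\label{thm:two}
The four energy mean-payoff decision problems are in co-NP and can be solved in
time polynomial in $n$ and $W$. The answer is the same for $\MPi$ and $\MPs$.
If it is \textsf{No}, one memoryless strategy of \Ptwo{} wins against all
initial credits. If it is \textsf{Yes}, \Pone{} wins with initial credit $nW$.
Moreover,
\begin{itemize}
\item for $\EMPi^{>0}$ and $\EMPs^{>0}$, memory of size polynomial in $n$ and
 $W$, hence at most exponential in the size of the input, suffices for \Pone;
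\item for $\EMPi^{\ge0}$ and $\EMPs^{\ge0}$, there are games that \Pone{} wins
 only with infinite memory.
\end{itemize}
All these winning strategies can be constructed effectively.
\end{theorem}

We split $V$ into two parts and then show that each player wins on one of them.

\subsection{Good sets and certificates}

We will only have to test the prices in the finite set
\[
 \Lambda=\{\,p/q \mid p,q\in\Z,\ 0\le p\le 2N,\ 1\le q\le2N\,\}
 \subseteq[0,2N].
\]

\begin{definition}
A set $U\subseteq V$ is a \emph{trap} if each of its vertices has a successor
in $U$ and each vertex of $U\cap V_2$ has all its successors in $U$. A trap $U$
is \emph{good} if, for each $\lambda\in\Lambda$, \Pone{} has a memoryless
strategy $\sigma$ in $G[U]$ such that $w^\lambda(C)\sim0$ for all cycles $C$ of
$G[U](\sigma)$. The empty set is good.

A \emph{certificate} consists of a memoryless strategy $\tau$ of \Ptwo,
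disjoint nonempty sets $B_1,\dots,B_r\subseteq V$ and prices
$\lambda_1,\dots,\lambda_r\ge0$ such that, for each $i$,
\begin{itemize}
\item[(a)] every edge of $G(\tau)$ that starts in $B_i$ ends in
 $B_1\cup\dots\cup B_i$;
\item[(b)] $w^{\lambda_i}(C)\not\sim0$ for all cycles $C$ of $G(\tau)$ in
 $B_i$.
\end{itemize}
The certificate \emph{covers} the vertices of $B_1\cup\dots\cup B_r$.
\end{definition}

\begin{proposition}\label{prop:split}
In time polynomial in $n$ and $W$, one can compute a good set $U$ and a
certificate with prices in $\Lambda$ that covers $V\setminus U$.
\end{proposition}

\begin{proof}
Start with the trap $U=V$. At step $i=1,2,\dots$, apply Theorem~\ref{thm:mp} to
$G[U]$ and $w^\lambda$ for each $\lambda\in\Lambda$. If $B$ is always empty,
then $U$ is good and we stop. Otherwise choose a price $\lambda_i$ whose set
$B=B_i$ is nonempty, define $\tau$ on $B_i$ as the theorem prescribes, and
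replace $U$ by $A=U\setminus B_i$. By the first item of the theorem, the new
$U$ is again a trap. The second item gives (b). It also shows that no edge of
$G(\tau)$ leads from $B_i$ to the new $U$, which is (a). On the final set $U$,
define $\tau$ arbitrarily.

We solve $O(nN^2)$ games in all. For $\lambda=p/q$ we may use the integer
weights $qw_2+pw_1$, whose absolute values are at most $4NW$.
\end{proof}

\subsection{Memoryless winning strategies for \Ptwo}

\begin{proposition}\label{prop:spoil}
Consider a certificate, and a play $\rho$ of $G(\tau)$ from a covered vertex.
If $\rho$ meets the energy objective for some credit $c_0$, then
$\MPs(\rho)\not\sim0$, and hence $\MPi(\rho)\not\sim0$.
\end{proposition}

\begin{proof}
By (a), the play eventually stays in one set $B_i$. Let $\theta$ be the largest
mean $w^{\lambda_i}(C)/|C|$ of a simple cycle of $G(\tau)$ in $B_i$. By (b),
$\theta\not\sim0$. Applying \eqref{eq:dec} to $\theta-w^{\lambda_i}$ gives
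$w^{\lambda_i}(\rho[0,k])\le\theta k+O(1)$ as $k\to\infty$. Therefore
\[
 w_2(\rho[0,k])\le w^{\lambda_i}(\rho[0,k])+\lambda_ic_0\le\theta k+O(1),
\]
and $\MPs(\rho)\le\theta$.
\end{proof}

\subsection{Strategies for \Pone: pricing the energy}

Fix a nonempty good set $U$. In this subsection and the next, all paths and
strategies are in $G[U]$. Since \Ptwo{} cannot leave $U$, a strategy of \Pone{}
that wins in $G[U]$ also wins in $G$. Put
\[
 \delta=\frac1{2nN}\ \text{ in the strict case},\qquad
 \delta=0\ \text{ in the non-strict case}.
\]
We first pass from $\Lambda$ to all prices.

\begin{lemma}\label{lem:prices}
From a rational $\lambda\ge0$ one can compute a memoryless strategy
$\sigma_\lambda$ of \Pone{} such that, for all paths $\pi$ consistent with
$\sigma_\lambda$,
\begin{itemize}
\item[(i)] $w^\lambda(\pi)\ge\delta|\pi|-(\lambda+2)N$;
\item[(ii)] if $\lambda\ge2N$, then $\sigma_\lambda=\sigma_{2N}$ and
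 $w_1(\pi)\ge-N$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f(\lambda)=\max_\sigma\min_C w^\lambda(C)$, where $\sigma$ ranges over the
memoryless strategies of \Pone{} and $C$ over the simple cycles consistent with
$\sigma$. The function $f$ is continuous and piecewise affine. Its pieces have
the form $y+\lambda x$ with integers $|x|,|y|\le N$. Its minimum on $[0,2N]$ is
attained at an endpoint or where two such lines cross, hence at some
$p/q\in\Lambda$ with $q\le2N$. The value there is an integer multiple of $1/q$,
and it is $\sim0$ because $U$ is good. So $f\ge n\delta$ on $[0,2N]$.

For $\lambda\le2N$ there is thus a memoryless strategy $\sigma_\lambda$ such
that
\begin{equation}\label{eq:cyc}
 w^\lambda(C)\ge\delta|C|\quad
 \text{for all simple cycles $C$ consistent with }\sigma_\lambda .
\end{equation}
Theorem~\ref{thm:mp}, applied to $w^\lambda-\delta$ and $\ge$, computes one. A
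simple cycle consistent with $\sigma_{2N}$ has $2Nw_1(C)\ge-w_2(C)\ge-N$, so
the integer $w_1(C)$ is nonnegative. Hence \eqref{eq:cyc} remains true for
$\lambda>2N$ if we set $\sigma_\lambda=\sigma_{2N}$. Now (i) and (ii) follow by
applying \eqref{eq:dec} to $w^\lambda-\delta$ and to $w_1$.
\end{proof}

\paragraph{The strategy.}
Fix a nondecreasing sequence of positive integers, the lengths of the
successive \emph{rounds}. Player \Pone{} keeps a counter $c$, initially $0$. A
round of length $m$ goes as follows.
\begin{enumerate}
\item Set the price $\lambda=3N-c/m^2$.
\item Follow $\sigma_\lambda$ for $m$ edges. Let $x$ be their total
 $w_1$-weight.
\item Replace $c$ by $\min(c+x,\ 3Nm^2)$.
\end{enumerate}
Since the lengths never decrease, the cap in step~3 keeps all prices
nonnegative, so the strategy is well defined.

The counter is a battery of capacity $3Nm^2$. Energy is free when the battery
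is full and expensive when it is almost empty. Long rounds make the cost of
changing strategies small per edge, and the much larger capacity makes the
price move slowly. The next two lemmas hold for every play consistent with this
strategy.

\begin{lemma}[Energy]\label{lem:energy}
The energy level and the counter never drop below $-N$. In particular, all
prices lie in $[0,4N]$.
\end{lemma}

\begin{proof}
At any position of a round, its end included, call \emph{reserve} the value of
$c$ at the start of the round plus the $w_1$-weight of the edges played since.
The cap can only lower the counter, so the reserve is at most the energy level.
It therefore suffices to show that the reserve is at least $-N$.

Fix a position in round $i$. Let $j\le i$ be the last round that starts with
$c\ge0$, and let $c_j$ and $m_j$ be its initial counter and its length. If
$c_j\ge m_jW$, the reserve stays nonnegative throughout round $j$. Then $i=j$
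by the choice of $j$, and we are done.

Otherwise each of the rounds $j,\dots,i$ starts with $c<mW\le Nm^2$, where $m$
is its length, and so has a price above $2N$. The whole path $\pi$ from the
start of round $j$ to our position is then consistent with the one strategy
$\sigma_{2N}$. The cap had no effect between these rounds, because rounds
$j+1,\dots,i$ start with $c<0$. So the reserve is $c_j+w_1(\pi)$, which is at
least $-N$ by Lemma~\ref{lem:prices}(ii).
\end{proof}

\begin{lemma}[Reward]\label{lem:reward}
Any $k$ consecutive rounds of the same length $m$ have total $w_2$-weight at
least $k(\delta m-7N^2)-8N^2m^2$.
\end{lemma}

\begin{proof}
Consider one of these rounds, with price $\lambda$ and weight $(x,y)$. Step~3
changes the quantity $3N-c/m^2$ from $\lambda$ to
$\lambda'=\max(\lambda-x/m^2,\,0)$. Since $\lambda'^2\le(\lambda-x/m^2)^2$ and
$|x|\le mN$,
\[
 \frac{m^2}{2}\bigl(\lambda'^2-\lambda^2\bigr)
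 \le-\lambda x+\frac{x^2}{2m^2}\le-\lambda x+N^2 .
\]
Lemma~\ref{lem:prices}(i) and $\lambda\le4N$ give
$y+\lambda x\ge\delta m-6N^2$. Combining the two inequalities,
\[
 y\ \ge\ \delta m-7N^2+\frac{m^2}{2}\bigl(\lambda'^2-\lambda^2\bigr).
\]
Sum over the $k$ rounds. The last terms telescope to at least
$-\frac{m^2}{2}(4N)^2=-8N^2m^2$.
\end{proof}

\subsection{Strategies for \Pone: strict and non-strict inequalities}

It remains to choose the lengths of the rounds.

\begin{proposition}\label{prop:win}
One can construct a strategy of \Pone{} that, from every vertex of the good set
$U$, ensures the energy objective with credit $N$ and $\MPi\sim0$. In the
strict case its memory size is polynomial in $n$ and $W$.
\end{proposition}

\begin{proof}
We use the strategy above, which meets the energy objective by
Lemma~\ref{lem:energy}.

\emph{Case of strict inequalities.} Give all rounds the length $m=16nN^3$, so
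that $\delta m=8N^2$. By Lemma~\ref{lem:reward}, the first $k$ rounds earn at
least $kN^2-8N^2m^2$. An unfinished round loses at most $mW$. Hence
$\MPi\ge N^2/m>0$. The strategy only has to store the integer
$c\in[-N,3Nm^2]$, the previous vertex, and the number and total $w_1$-weight of
the edges played in the current round. This takes $N^{O(1)}$ states.

\emph{Case of non-strict inequalities.} Play in phases $m=1,2,\dots$, where
phase $m$ consists of $m^2$ rounds of length $m$. By Lemma~\ref{lem:reward},
every initial segment of phase $m$ has $w_2$-weight at least
$-7N^2m^2-8N^2m^2-mW\ge-16N^2m^2$. A prefix of the play that ends in phase $m$
thus has $w_2$-weight at least $-16N^2m^3$, while its length is at least
$\sum_{j<m}j^3\ge(m-1)^4/4$. Hence $\MPi\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Compute $U$ and the certificate of Proposition~\ref{prop:split}. If $v_0\in U$,
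then \Pone{} wins by Proposition~\ref{prop:win}, for $\MPi$ and therefore for
$\MPs$. If $v_0\notin U$, then $\tau$ wins for \Ptwo{} by
Proposition~\ref{prop:spoil}, for both variants and all credits. This gives the
algorithm, the strategies, and the bounds on credit and memory.

It also shows that the answer is \textsf{No} if and only if some certificate
with prices in $\Lambda$ covers $v_0$. Such a certificate has polynomial size,
as it has at most $n$ prices of $O(\log 2N)$ bits each. Condition (a) is
checked edge by edge. Condition (b) is checked by computing a maximum cycle
mean, which takes polynomial time~\cite{Kar78}. So the four problems are in
co-NP.

Finally, in Example~\ref{ex:inf} the set $V$ is good for $\ge$: at each price,
\Pone{} moves to a loop with $w^\lambda\ge0$ and stays there. So she wins this
game, and we saw that she cannot do so with finite memory.
\end{proof}

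\section{One-player setting}\label{sec:one}

When \Pone{} plays alone, a linear program can replace the search through
$\Lambda$. This recovers the one-player theorem of~\cite{BHRR19}.

\begin{theorem}\label{thm:one}
If $V_2=\emptyset$, the four decision problems can be solved in polynomial
time. For strict inequalities, pseudo-polynomial memory is sufficient for
\Pone{} and in general necessary. For non-strict inequalities, infinite memory
is in general necessary.
\end{theorem}

\begin{proof}
The claims on memory follow from Theorem~\ref{thm:two} and
Examples~\ref{ex:inf} and~\ref{ex:fin}. For each strongly connected component
$S$ that is reachable from $v_0$ and contains a cycle, solve in polynomial
time~\cite{Kha79} the following linear program in $t$, $\lambda$ and
$(h_v)_{v\in S}$: minimize $t$ subject to $0\le\lambda\le2N$ and
\[
 w_2(e)+\lambda w_1(e)+h_{v'}-h_v\le t
 \qquad\text{for all edges }e=(v,v')\text{ of }G[S].
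\]
For fixed $\lambda$ and $t$ these are difference constraints on $h$. They are
solvable if and only if no cycle of $G[S]$ has mean $w^\lambda$-weight above
$t$. So the optimum $t_S$ is the minimum, over $\lambda\in[0,2N]$, of the
largest mean $w^\lambda$-weight of a simple cycle of $G[S]$.

Suppose that $t_S\sim0$ for some $S$. Then $S$ is good: for each
$\lambda\in\Lambda$, \Pone{} follows shortest paths in $S$ to a simple cycle
with $w^\lambda(C)\sim0$ and stays on it. She wins from $v_0$ by walking to $S$
and applying Proposition~\ref{prop:win}.

Otherwise list all reachable components in reverse topological order. Give each
the price found by its linear program, or price $0$ if it has no cycle. This is
a certificate covering $v_0$, so the answer is \textsf{No} by
Proposition~\ref{prop:spoil}.
\end{proof}

\end{document}
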